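\documentclass[final,5p,times,twocolumn,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\MSE}{\mathcal M}
\newcommand{\dg}{d_{\mathrm g}}
\newcommand{\dl}{d_{\mathrm{loc}}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\begin{frontmatter}

\title{Distributed State Estimation over Wireless MIMO Fading Channels: Prescribed MSE Convergence at Finite SNR by Randomized Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

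\begin{abstract}
We study distributed state estimation of a linear plant with Gaussian process noise over wireless multiple-input multiple-output (MIMO) fading channels with noisy pilots. For stable plants and enough communication cycles per sample, Yu et al.\ (2026) obtained a prescribed decay factor $d\in(0,1)$ for the mean error. For the transient of the mean-square error (MSE), they obtained it in the limit of infinite signal-to-noise ratio (SNR) and array size. We attain the factor for both quantities at every finite SNR, with one antenna and any number $T\ge1$ of cycles per sample. The plant may be unstable. The only sensing condition, which is also necessary, is that the modes invisible to the whole network have modulus below $d$. The estimator is nonlinear, uses a random seed shared by the nodes, and decodes by exhaustive search. Its mean transmit power is bounded in time but can be very large. On a connected network of $M$ nodes with $T\ge2M-2$, its steady-state MSE can be brought arbitrarily close to that of any stable centralized Luenberger predictor. We also show that nonlinearity is needed. At finite SNR, a linear estimator whose steady-state MSE does not depend on the initial state attains the MSE factor $d$ only if every node could do so without communicating.
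\end{abstract}

\end{frontmatter}

\section{Introduction}
In distributed state estimation, each sensor sees part of a dynamical system and must learn the rest from its neighbors. Over wireless links, what it receives is faded, superimposed and noisy, and its channel state information (CSI) is itself an estimate. We ask how quickly the mean-square error (MSE) of such a network can settle when the signal-to-noise ratio (SNR) and the number of antennas are fixed.

With reliable links, the convergence rate is limited only by sensing. Distributed observers exist under joint detectability \citep{park,mitra18}. Under joint observability their rate can be assigned \citep{wang}, and finite-time convergence is possible \citep{mitra22}. \citet{fattore} give a recent design based on the Jordan form.

With noisy links, old transmission errors must be corrected faster than the plant amplifies them. \citet{sahaiA} formalized this as anytime reliability, which tree codes provide \citep{schulman,sukhavasi}. \citet{sahaiB} used such codes to convey a scalar unstable process over one link with a large delay. For networks, \citet{li} recently found the optimal MSE decay exponent to first order at high SNR, using convolutional coding and minimum-distance decoding. Their model has a Gaussian initial state, fixed known channel gains and no process noise, so only a static vector has to be conveyed.

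Uncoded and linear transmission have known limits on a single link. \citet{ranade} and \citet{ding} proved impossibility results for estimation and control of a state observed directly through multiplicative noise. Linear feedback codes fail when the feedback is noisy \citep{kim}, and they can be suboptimal for estimation over Gaussian multiple-input multiple-output (MIMO) channels \citep{han}.

The closest work is that of \citet{yu}, whose model and rate criterion we adopt. They design a linear estimator for MIMO fading channels with noisy aggregate CSI. Their Theorem~1 makes the mean error $o(d^k)$ under four conditions: a stable plant, global observability, local distinguishability of Jordan chains, and a number $T$ of cycles per sample above a Chebyshev threshold. For the MSE $\MSE(k)$ and its limit $\MSE_\star$, their Corollary~4 gives $|\MSE(k)-\MSE_\star|^{1/2}=o(d^k)$ when the SNR gain $\rho$ and the array size $N_r$ tend to infinity. At finite $\rho$, their rate bound is no better than the spectral radius of the plant, and their guarantee of a bounded MSE needs a further spectral condition.

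We determine which factors $d$ are attainable at finite $\rho$ and $N_r$. Our contributions are the following.

\begin{itemize}
\item Prescribed mean-error and MSE convergence.
With a shared random seed, a coded estimator attains both rates for every $\rho>0$, $N_r\ge1$ and $T\ge1$ (Theorems~\ref{thm:mean} and~\ref{thm:mse}). The plant may be unstable, and the initial state needs only a second moment. The sole sensing condition is that the globally unobservable modes have modulus below $d$, and it is necessary. For the mean error alone, neither the seed nor coding is needed.

\item Steady-state accuracy and communication resources.
For $T\ge2M-2$, where $M$ is the number of nodes, the steady-state MSE at each node can be made arbitrarily close to that of a centralized predictor. Without process noise, the MSE itself can be made $o(d^{2k})$. For observable plants, $T=O(\log(1/d))$ suffices with any fixed peak power after a finite start-up (Corollaries~\ref{cor:free} and~\ref{cor:power}).

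\item Exact limit of linear estimators.
At finite $\rho$, a linear estimator can attain the MSE factor $d$, with a limit independent of the initial state, if and only if local observers attain it without communication (Theorem~\ref{thm:linear}). Hence no choice of weights removes the plant-dominated transient observed by \citet{yu}.
\end{itemize}

The coded estimator is an existence result. Its decoder searches over the whole symbol history, and for small $T$ its amplitudes are very large. Its ingredients are classical: zooming quantizers \citep{brockett,nair}, recursive dithered quantization with a random frame offset \citep{sahaiB}, random tree codes, and geometrically spaced amplitudes for unknown fading \citep{lapidoth}. The main new steps are a coupling of the decoding error to a stationary process at an arbitrary exponential rate, and a scaling symmetry that bounds all linear network protocols.

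\subsection{Notation}
We write $r(\cdot)$ for the spectral radius and $\col(\cdot)$ for vertical stacking. The norms $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$ are the Euclidean, Frobenius and maximum (or induced maximum) norms, and $\|\mb a\|_{L^p}=(\E\|\mb a\|^p)^{1/p}$. The indicator of an event is $1\{\cdot\}$. A constant $C$ may change from line to line. It may depend on the model and the design, but not on time or on the law of the initial state.

\section{System Model}
The model is that of \citet{yu}, except that we drop plant stability and allow a shared seed.

\subsection{Dynamic Plant Model}
The state and the measurement of node $i\in\{1,\ldots,M\}$, $M\ge2$, satisfy
\begin{equation}
\mb x(k+1)=\mb A\mb x(k)+\mb w(k),\qquad \mb y_i(k)=\mb C_i\mb x(k).
\end{equation}
Here $\mb A\in\mathbb R^{N\times N}$ is arbitrary, and the $\mb w(k)$ are independent $\mathcal N(\mb0,\mb W_w)$ vectors with $\mb W_w\succeq\mb0$. The initial state $\mb x_0$ has any law with $\sigma_0^2\triangleq1+\E\|\mb x_0\|^2<\infty$. Our designs do not use this law.

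\subsection{Wireless Communication Model}
The nodes form a connected undirected graph with neighbor sets $\mathcal N_i$. Control cycle $k$ contains $T$ communication cycles $\tau=0,\ldots,T-1$, which we also call slots. In each slot, node $j$ transmits $\mb z_j^\tau(k)\in\mathbb R^N$ and a common nonsingular pilot $\mb X_p\in\mathbb R^{N\times N}$. Node $i$ obtains the data and the CSI estimate
\begin{align}
\mb r_i^\tau(k)&=\sqrt\rho\sum_{j\in\mathcal N_i}\mb H_{ij}^\tau(k)\mb z_j^\tau(k)+\bs\eta_i^\tau(k),\label{eq:data}\\
\hat{\mb H}_i^\tau(k)&=\sum_{j\in\mathcal N_i}\mb H_{ij}^\tau(k)+\rho^{-1/2}\mb N_{p,i}^\tau(k)\mb X_p^{-1}.\label{eq:csi}
\end{align}

\begin{assumption}[Fading and Independence]\label{as:ch}
The matrices $\mb H_{ij}^\tau(k),\mb N_{p,i}^\tau(k)\in\mathbb R^{N_r\times N}$ and the vectors $\bs\eta_i^\tau(k)\in\mathbb R^{N_r}$ have $\mathcal N(0,1)$ entries. All these entries, $\mb x_0$ and the $\mb w(k)$ are mutually independent.
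\end{assumption}

\subsection{Local Information and State Estimation}
A \emph{seed} is a collection of random variables that is known to all nodes and independent of everything in Assumption~\ref{as:ch}. The signal $\mb z_i^\tau(k)$ may depend on the seed, on $\mb y_i(0),\ldots,\mb y_i(k)$, and on what node $i$ received in earlier slots. The estimate $\hat{\mb x}_i(k)$ may depend on the same information as $\mb z_i^0(k)$. Set
\[
\mb e_i(k)=\hat{\mb x}_i(k)-\mb x(k),\qquad \mb e(k)=\col_i\mb e_i(k),
\]
and let $\bar{\mb e}(k)=\E[\mb e(k)]$ and $\MSE(k)=\E\|\mb e(k)\|^2$. Expectations include the seed.

\begin{definition}[Prescribed Root-MSE Convergence]\label{def:rate}
An estimator attains the factor $d\in(0,1)$ if there is a finite platform $\MSE_\star$, the same for every law of $\mb x_0$ with $\sigma_0<\infty$, such that
\[
\limsup_{k\to\infty}|\MSE(k)-\MSE_\star|^{1/(2k)}<d.
\]
\end{definition}
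This is Definition~1 of \citet{yu} with the added requirement that the platform forget the initial state. Their platform has this property under their mean-square stability condition.

An estimator is \emph{linear} if every $\mb z_i^\tau(k)$ and $\hat{\mb x}_i(k)$ is a linear function of the available $\mb y_i$ and $\mb r_i$. The coefficients may be arbitrary measurable functions of time, the seed and the available CSI estimates. Algorithm~1 of \citet{yu} is linear.

\subsection{Distributed Sensing Model}
Let $\mb C=\col_i\mb C_i$. Let $\dg$ be the largest modulus of an unobservable eigenvalue of $(\mb A,\mb C)$. Let $\dl$ be the largest modulus of an unobservable eigenvalue of any pair $(\mb A,\mb C_i)$. An empty maximum is zero, so global observability gives $\dg=0$.

We will need only $\dg<d$. For example, take $\mb A=\lambda\mb I_2$ with $|\lambda|\ge d$ and three sensors $(1,0)$, $(0,1)$ and $(1,1)$. Then $\dg=0$ and $\dl=|\lambda|$. In every Jordan basis some sensor sees both chains through one scalar output, so Assumption~5 of \citet{yu} fails.

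\section{Coded Distributed State Estimation}
Fix $\dg<d_1<d<1$. The design has two further parameters, a window length $W\ge N$ and a large base $K$. Each node describes a window of its measurements to all other nodes, which then evaluate a centralized predictor.

\subsection{Local Prediction}
Fix any gain $\mb K_{\mathrm c}$ for which $\mb F=\mb A-\mb K_{\mathrm c}\mb C$ has $r(\mb F)<1$. One exists because $\dg<1$, and the steady-state Kalman gain may be used when it is stabilizing. The centralized Luenberger predictor with this gain has the steady-state $\ell$-step MSE
\[
\MSE_{\mathrm c}(\ell)=\operatorname{tr}\Big[\mb A^{\ell-1}\bs\Sigma(\mb A^{\ell-1})^\top+\sum_{a=0}^{\ell-2}\mb A^a\mb W_w(\mb A^a)^\top\Big],
\]
where $\bs\Sigma=\sum_{a\ge0}\mb F^a\mb W_w(\mb F^a)^\top$. Since $r(\mb F)$ may exceed $d$, we use a finite-window version, as in receding-horizon filtering \citep{kwon}.

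Let $\bs\Pi$ be the spectral projector of $\mb A$ for the eigenvalues of modulus at most $\dg$, so that $\|\mb A^k\bs\Pi\|\le Cd_1^k$. The kernel of $\mb O=\col(\mb C,\ldots,\mb C\mb A^{N-1})$ lies in the range of $\bs\Pi$. Hence $\bs\Psi\mb O=\mb A^N(\mb I-\bs\Pi)$ for some $\bs\Psi$.

Put $\mb Y_j[k]=\col(\mb y_j(k-W+1),\ldots,\mb y_j(k))$. Apply $\bs\Psi$ to the first $N$ network measurements of this window. From the resulting estimate of $\mb x(k-W+N+1)$, run the centralized predictor over the other $W-N$ measurements. This gives a linear estimate $\sum_j\bs\Phi_j\mb Y_j[k]$ of $\mb x(k+1)$. Its $\ell$-step error is
\begin{equation}\label{eq:pred}
\begin{aligned}
\bs\epsilon_\ell(k)&\triangleq\mb A^{\ell-1}\sum_j\bs\Phi_j\mb Y_j[k]-\mb x(k+\ell)\\
&=\mb E_\ell\bs\Pi\mb x(k-W+1)+\mb n_\ell(k),
\end{aligned}
\end{equation}
where $\mb E_\ell=-\mb A^{\ell-1}\mb F^{W-N}\mb A^N$ and $\mb n_\ell(k)$ is a fixed linear function of $\mb w(k-W+1),\ldots,\mb w(k+\ell-1)$.

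Extend $\mb w$ independently to negative times. Define $\bs\epsilon_\ell^\star(k)$ by replacing $\bs\Pi\mb x$ in~\eqref{eq:pred} with the stationary process $\mb x^\star(k)=\sum_{a\ge0}\mb A^a\bs\Pi\mb w(k-1-a)$. Then $\bs\epsilon_1^\star(k)$ is the sum of $-\sum_{a=0}^{W-N-1}\mb F^a\mb w(k-a)$ and $\mb F^{W-N}$ times a vector whose law does not depend on $W$. Therefore
\begin{equation}\label{eq:window}
\lim_{W\to\infty}\E\|\bs\epsilon_\ell^\star(k)\|^2=\MSE_{\mathrm c}(\ell).
\end{equation}

Group the control cycles into frames of length
\[
P=\lceil(2M-2)/T\rceil .
\]
Frame $t\ge0$ starts at $k_t=W-1+\phi+tP$. The offset $\phi$ is part of the seed and is uniform on $\{0,\ldots,P-1\}$. Write $\mb Y_j(t)=\mb Y_j[k_t]$ and $\mb Y_j(-1)=\mb0$. The kernel of $\mb O_j=\col(\mb C_j,\ldots,\mb C_j\mb A^{W-1})$ is $\mb A$-invariant, so $\mb B_j\mb O_j=\mb O_j\mb A^P$ for some $\mb B_j$. Node $j$ forms the residual
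\begin{equation}\label{eq:V}
\mb V_j(t)=\mb Y_j(t)-\mb B_j\mb Y_j(t-1).
\end{equation}
For $t\ge1$ the state cancels, and $\mb V_j(t)$ is a fixed linear function of $\mb w(k_{t-1}-W+1),\ldots,\mb w(k_t-1)$. These residuals are stationary and Gaussian, and those at least $W$ frames apart involve disjoint disturbances. Only $\mb V_j(0)$ depends on $\mb x_0$.

\subsection{Quantization and Encoding}
We drop the index $j$ and let $n$ be the dimension of $\mb Y(t)$. Take $K\ge\max\{12,2\|\mb B\|_\infty\}$ for every node. The magnitude index and the quantizer scale are
\begin{equation}\label{eq:scale}
\begin{aligned}
g(t)&=\big\lfloor\log_K\max\{1,\|\mb V(t)\|_\infty\}\big\rfloor,\\
m(t)&=\max\{g(t),m(t-1)-1\},\qquad m(-1)=0.
\end{aligned}
\end{equation}
The seed supplies dithers $\mb U(t)$, uniform on $(-\frac12,\frac12)^n$. Starting from $\tilde{\mb Y}(-1)=\mb0$, the node computes
\begin{align}
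\mb q(t)&=\operatorname{round}\big(K^{1-m(t)}[\mb Y(t)-\mb B\tilde{\mb Y}(t-1)]+\mb U(t)\big),\label{eq:q}\\
\tilde{\mb Y}(t)&=\mb B\tilde{\mb Y}(t-1)+K^{m(t)-1}[\mb q(t)-\mb U(t)].\label{eq:rec}
\end{align}
The rounding error $\bs\nu(t)=K^{1-m(t)}[\tilde{\mb Y}(t)-\mb Y(t)]$ lies in $[-\frac12,\frac12]^n$. With $\bs\nu(-1)=\mb0$, substitution gives
\begin{equation}\label{eq:qU}
\begin{aligned}
\mb q(t)-\mb U(t)={}&\bs\nu(t)+K^{1-m(t)}\mb V(t)\\
&-K^{m(t-1)-m(t)}\mb B\bs\nu(t-1).
\end{aligned}
\end{equation}
Since $\|\mb V(t)\|_\infty<K^{m(t)+1}$ and $m(t-1)\le m(t)+1$, we have $\|\mb q(t)\|_\infty\le1+\frac54K^2$. Thus $\mb q(t)$ belongs to the finite set $\mathcal Q=\{\mb q\in\mathbb Z^n:\|\mb q\|_\infty\le2K^2\}$.

The symbol of frame $t$ is $s(t)=(g(t),\mb q(t))\in\mathcal S\triangleq\mathbb Z_{\ge0}\times\mathcal Q$. Let $L$ be the least integer for which every node has
\begin{equation}\label{eq:L}
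8|\mathcal Q|\,2^{-L/2}\le K^{-14}.
\end{equation}
The seed also supplies uniform masks $\bs\mu(t)\in\mathbb F_2^L$ and tables $G_{t,u}:\mathcal S\to\mathbb F_2^L$ with uniform entries. All components of the seed, over all nodes, are independent. The node's word in frame $t$ is
\begin{equation}\label{eq:hash}
\mb b(t)=h_t(s)\triangleq\bs\mu(t)+\sum_{u=0}^tG_{t,u}(s(u)).
\end{equation}

\subsection{Information Exchange and Communication}
Only one node sends nonzero data in each slot. If it sends $(\sqrt{(\sigma^2-1)/\rho},0,\ldots,0)^\top$ with $\sigma\ge1$, then by~\eqref{eq:data} the first antenna of a neighbor receives an $\mathcal N(0,\sigma^2)$ sample. We carry all information in $\sigma$, so the pilots and the other antennas are not used.

\begin{lemma}[Word Exchange and Start-Up]\label{lem:link}
Let Assumption~\ref{as:ch} hold.

(i) In $2M-2$ slots with bounded amplitudes, every node can learn all $M$ words, except with probability at most $K^{-57}$ whatever the words are.

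(ii) For fixed $p>0$, the same is possible with $\|\mb z_j^\tau(k)\|^2\le p$ in $O(L+\log K)$ slots.

(iii) In $120M(M-1)$ slots, every node $i$ can obtain integers $\hat g_{ij}(0)$ with $|\hat g_{ij}(0)-g_j(0)|\le Z$ for all $j$. Here $Z$ is independent of the plant and the seed, and $\E K^{56Z}<\infty$. The mean power in these slots is at most $C\sigma_0^2$.
\end{lemma}
\begin{proof}
The proof is in~\ref{app:link}.
\end{proof}

The first $t_0=\lceil120M(M-1)/(PT)\rceil$ frames form the start-up and carry out part~(iii). No words are sent in them, and the receivers set $\hat{\mb b}_{ij}(t)=\mb0$. In each later frame, part~(i) gives node $i$ a copy $\hat{\mb b}_{ij}(t)$ of $\mb b_j(t)$. The start-up is what allows heavy-tailed initial states.

\subsection{Posterior Estimation}
After frame $t\ge t_0$, node $i$ decodes each node $j\ne i$ separately. Drop both indices and set $\hat g(u)=0$ for $u\ge1$. A candidate history $s'=(g',\mb q')\in\mathcal S^{t+1}$ has cost
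\begin{equation}\label{eq:cost}
J_t(s')=\sum_{u=0}^t\Big(|g'(u)-\hat g(u)|+1\{h_u(s')\ne\hat{\mb b}(u)\}\Big).
\end{equation}
The sublevel sets of $J_t$ are finite, so its minimizers form a finite nonempty set. Each candidate defines scales $m'$ by the second line of~\eqref{eq:scale} and a reconstruction by~\eqref{eq:rec}. Let $\hat{\mb Y}_{ij}(t)$ be the average reconstruction of the minimizers, and let $\hat{\mb Y}_{ii}(t)=\mb Y_i(t)$. The state estimate is
\begin{equation}\label{eq:est}
\hat{\mb x}_i(k_t+\ell)=\mb A^{\ell-1}\sum_j\bs\Phi_j\hat{\mb Y}_{ij}(t),\quad P\le\ell\le2P-1.
\end{equation}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{Coded Distributed State Estimation at Node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hat{\mb x}_i(k)=\mb0$ for $k<k_{t_0}+P$.
\FOR{each frame $t=0,1,2,\ldots$}
\STATE Compute $s_i(t)$ by \eqref{eq:V}--\eqref{eq:rec} and $\mb b_i(t)$ by \eqref{eq:hash}.
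\IF{$t<t_0$}
\STATE Take part in the start-up of Lemma~\ref{lem:link}(iii).
\ELSE
\STATE Exchange words as in Lemma~\ref{lem:link}(i).
\STATE Minimize \eqref{eq:cost} for each $j\ne i$ and output \eqref{eq:est}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Mean-Error Convergence Analysis}
We first show that the decoding error approaches a stationary zero-mean process at the rate $K^{-t}$. We then pass to the state error. In Sections~\ref{sec:dec} and~\ref{sec:glob} and their proofs, the offset $\phi$ is held fixed.

\subsection{Decoding-Error Dynamics}\label{sec:dec}
Condition on the variables of Assumption~\ref{as:ch}, the tables, and the dithers and masks of earlier frames. Then $\bs\nu_j(t)$ is a fixed shift of $-\mb U_j(t)$ modulo one. Once $\mb U_j(t)$ is also given, $\mb b_j(t)$ is a fixed shift of $\bs\mu_j(t)$. Hence all $\bs\nu_j(t)$ and $\mb b_j(t)$ are uniform, mutually independent, and independent of the tables and of the variables of Assumption~\ref{as:ch}.

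For $t\ge t_0$, the word errors $\bs\zeta_{ij}(t)=\hat{\mb b}_{ij}(t)-\mb b_j(t)$ are fixed functions of the words, channels and receiver noises of frame $t$. They are therefore independent and identically distributed over $t$. They are also independent of the plant, the rounding errors, the tables and $Z$.

Fix $i\ne j$ and let $\mb D(t)=\hat{\mb Y}_{ij}(t)-\mb Y_j(t)$. This error is almost surely a function of $\mb V,\bs\nu,G,\bs\zeta$ and $\hat g(0)$. Indeed, rounding~\eqref{eq:qU} recovers $\mb q$ and $\mb U$. The mismatch in~\eqref{eq:cost} is the event
\begin{equation}\label{eq:mismatch}
\sum_{v\le u}\big[G_{u,v}(s'(v))-G_{u,v}(s(v))\big]\ne\bs\zeta(u).
\end{equation}
Finally, $\mb D(t)$ is $K^{m(t)-1}\bs\nu(t)$ plus the average over the minimizers of
\begin{equation}\label{eq:diff}
\begin{aligned}
\sum_{u\le t}\mb B^{t-u}\big[&K^{m'(u)-1}(\mb q'(u)-\mb U(u))\\
&-K^{m(u)-1}(\mb q(u)-\mb U(u))\big].
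\end{aligned}
\end{equation}
We call this computation the \emph{actual run}.

Using fresh independent variables, extend the rounding errors, the tables and $(\bs\zeta_{ij}(t))_{t\ge t_0}$ stationarily to all integer times, jointly for all nodes. Extend $(\mb V_j(t))_{t\ge1}$ by its formula in $\mb w$. The \emph{reference run started at} $t_1\in\mathbb Z$ is the same computation with these stationary inputs. It has first index $t_1$, side information $\hat g\equiv0$, and $m(t_1-1)=0$, $\bs\nu(t_1-1)=\mb0$.

For a candidate that first differs from $s$ at index $u$, define the depth $\kappa=t-u+1$ and the deviation $\delta=\sum_v|g'(v)-g(v)|$. Both are zero for $s$ itself. Let $\Omega(t)$ be the largest value of $\kappa+\delta$ among the minimizers.

\begin{lemma}[Decoding Tail]\label{lem:tail}
Under Assumption~\ref{as:ch}, for all sufficiently large $K$ and every integer $\omega\ge1$,
\[
\mathbb P(\Omega(t)=\omega\mid\mb x_0)\le C_0K^{-13\omega}.
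\]
Here $C_0=1$ for a reference run and $C_0=K^{56t_0}\E K^{56Z}$ for the actual run.
\end{lemma}
\begin{proof}
The proof is in~\ref{app:tail}.
\end{proof}

Thus the minimizers are rarely wrong far in the past, and two runs with the same recent inputs usually make exactly the same error. Let $\mathcal F_-$ be the sigma-algebra generated by $\mb x_0$ and $\{\mb w(k):k<0\}$.

\begin{proposition}[Stationary Coupling]\label{prop:couple}
Under Assumption~\ref{as:ch} and for all sufficiently large $K$, there are zero-mean vectors $\mb D_{ij}^\star(t)$ with the following properties. The joint law of $(\mb D_{ij}^\star(t))_{i\ne j}$ and $(\mb w(k_t+a))_{a\in\mathbb Z}$ does not depend on $t$, $\phi$ or the law of $\mb x_0$. For $t\ge t_0$,
\begin{align}
\|\mb D_{ij}^\star(t)\|_{L^2}&\le C_1/K,\label{eq:small}\\
\|\mb D_{ij}(t)-\mb D_{ij}^\star(t)\|_{L^2}&\le C\sigma_0K^{-t},\label{eq:couple}\\
\|\E[\mb D_{ij}^\star(t)\mid\mathcal F_-]\|_{L^2}&\le CK^{-t},\label{eq:forget}
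\end{align}
where $C_1$ does not depend on $K$.
\end{proposition}
\begin{proof}
The proof is in~\ref{app:couple}.
\end{proof}

\subsection{Global Error Decomposition}\label{sec:glob}
Take $K\ge d_1^{-2P}$ as well. Let $k=k_t+\ell$ with $t\ge t_0$ and $P\le\ell\le2P-1$. Since $k-tP$ is bounded, $K^{-t}\le Cd_1^{2k}$. Equations~\eqref{eq:pred} and~\eqref{eq:est} give
\begin{equation}\label{eq:split}
\mb e_i(k)=\mb e_i^\star(k)+\mb R(k)+\mb R_i'(k),
\end{equation}
where
\begin{align*}
\mb e_i^\star(k)&=\bs\epsilon_\ell^\star(k_t)+\mb A^{\ell-1}\sum_{j\ne i}\bs\Phi_j\mb D_{ij}^\star(t),\\
\mb R(k)&=\mb E_\ell\mb A^{k_t-W+1}[\bs\Pi\mb x_0-\mb x^\star(0)],\\
\mb R_i'(k)&=\mb A^{\ell-1}\sum_{j\ne i}\bs\Phi_j[\mb D_{ij}(t)-\mb D_{ij}^\star(t)].
\end{align*}
The term $\mb e_i^\star(k)$ has zero mean, and its law depends on $k$ and $\phi$ only through $\ell$. The vector $\bs\Pi\mb x_0-\mb x^\star(0)$ lies in the range of $\bs\Pi$. Together with~\eqref{eq:couple}, this gives
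\begin{equation}\label{eq:R}
\|\mb R(k)\|_{L^2}\le C\sigma_0d_1^k,\qquad\|\mb R_i'(k)\|_{L^2}\le C\sigma_0d_1^{2k}.
\end{equation}

\subsection{Prescribed Mean-Error Rate}
\begin{theorem}[Prescribed Mean-Error Convergence]\label{thm:mean}
Let Assumption~\ref{as:ch} hold, with any $\rho>0$, $N_r\ge1$, $T\ge1$ and $d\in(0,1)$.

(i) If $\dg<d_1<d$, then Algorithm~\ref{alg} with $K$ sufficiently large satisfies $\|\bar{\mb e}(k)\|\le C\sigma_0d_1^k=o(d^k)$.

(ii) If $\dg<d$, there is also a linear estimator without a seed for which $\E[\mb e_i(k)]=-\mb A^k\bs\Pi\,\E[\mb x_0]$ for all $k\ge N+P-1$. This is $o(d^k)$, and it is zero if $(\mb A,\mb C)$ is observable. If $r(\mb A)<1$, the MSE and mean power of this estimator are bounded.

(iii) If $d\le\dg$, no estimator has $\|\bar{\mb e}(k)\|=o(d^k)$ for every initial state.
\end{theorem}
\begin{proof}
The proof is in~\ref{app:mean}.
\end{proof}

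Under the hypotheses of Theorem~1 of \citet{yu}, part~(ii) replaces exponential decay of the mean by finite-time convergence and removes the condition on $T$. The MSE is the harder quantity, and we turn to it next.

\section{MSE Performance Analysis}

\subsection{Prescribed MSE Convergence at Finite SNR}
In~\eqref{eq:split}, the term $\mb R(k)$ is only of order $d_1^k$. It is, however, $\mathcal F_-$-measurable, and the stationary error is nearly uncorrelated with $\mathcal F_-$. This yields the order $d_1^{2k}$ that Definition~\ref{def:rate} requires.

\begin{theorem}[Prescribed MSE Convergence]\label{thm:mse}
Let Assumption~\ref{as:ch} hold, with any $\rho>0$, $N_r\ge1$ and $T\ge1$, and let the nodes share a seed. Let $\dg<d_1<d<1$ and $\varepsilon>0$. For $W$ and then $K$ sufficiently large, Algorithm~\ref{alg} attains the factor $d$. More precisely, for every law of $\mb x_0$ and all $k\ge0$,
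\begin{equation}\label{eq:main}
|\MSE(k)-\MSE_\star|\le C\sigma_0^2d_1^{2k},\qquad\E\|\mb z_i^\tau(k)\|^2\le C\sigma_0^2,
\end{equation}
and the platform satisfies
\begin{equation}\label{eq:platform}
\Big|\MSE_\star-\frac MP\sum_{\ell=P}^{2P-1}\MSE_{\mathrm c}(\ell)\Big|\le\varepsilon .
\end{equation}
Conversely, no estimator attains a factor $d\le\dg$.
\end{theorem}
\begin{proof}
The proof is in~\ref{app:mse}.
\end{proof}

\begin{remark}[Role of $T$]
For $T\ge2M-2$ we have $P=1$, and \eqref{eq:platform} compares each node with the centralized one-step predictor. A smaller $T$ keeps the rate but lengthens the prediction horizon. In that case the MSE conditional on $\phi$ approaches a $P$-periodic sequence, and the random offset averages it.
\end{remark}

\subsection{The Limit of Linear Estimators}
Suppose that node $i$ cannot see a mode. Multiply its incoming channels by a scalar and divide its outgoing channels by the same scalar. In a linear protocol, this rescales the response of node $i$ to the mode and leaves all other responses unchanged. Noisy pilots reveal only a bounded amount of Fisher information about the scalar in each slot. A Cram\'er--Rao argument then gives the following bound, in which $\MSE(k;\mb x)$ denotes the MSE for the deterministic initial state $\mb x$.

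\begin{theorem}[Rate Limit of Linear Estimators]\label{thm:linear}
Let Assumption~\ref{as:ch} hold. Let $\mb v\in\mathbb C^N$ be a unit vector with $\mb A\mb v=\lambda\mb v$ and $\mb C_i\mb v=\mb0$. Every linear estimator, with or without a seed, satisfies
\begin{equation}\label{eq:barrier}
\MSE(k;\operatorname{Re}\mb v)+\MSE(k;\operatorname{Im}\mb v)\ge2\MSE(k;\mb0)+\frac{|\lambda|^{2k}}{1+kTI_i}
\end{equation}
for $k\ge1$, where $I_i=2|\mathcal N_i|N_r(2N+\rho\|\mb X_p\|_{\mathrm F}^2)$. Consequently, some linear estimator attains the factor $d\in(0,1)$ if and only if $d>\dl$. If $\dl>1$, every linear estimator has unbounded MSE for some initial state.
\end{theorem}
\begin{proof}
The proof is in~\ref{app:linear}.
\end{proof}

The bound holds for any data power and any memory. For fixed $k$, its last term vanishes as $\rho$ or $N_r$ grows, which is consistent with Corollary~4 of \citet{yu}. Its exponential rate in $k$ is $|\lambda|^2$ for all finite $\rho$, $N_r$ and $T$.

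\subsection{Noise-Free Plants and Transmit Power}
Without process noise, the steady-state MSE in Theorem~4 of \citet{yu} retains a receiver-noise term $c_\infty/\rho+o(1/\rho)$. Because our encoder tolerates unstable dynamics, a rescaling removes this floor.

\begin{corollary}[Vanishing MSE]\label{cor:free}
Under the conditions of Theorem~\ref{thm:mse}, let $\mb W_w=\mb0$. Then a rescaled version of Algorithm~\ref{alg} has $\MSE(k)\le C\sigma_0^2d_1^{2k}$ and mean power at most $C\sigma_0^2$.
\end{corollary}

The large amplitudes of Lemma~\ref{lem:link}(i) can be traded for slots.

\begin{corollary}[Fixed Peak Power]\label{cor:power}
Let Assumption~\ref{as:ch} hold, let $\dg=0$, and fix $p,\varepsilon>0$. There is a constant $C_T$, independent of $d$, with the following property. For $d\le1/2$ and $T\ge C_T\log(1/d)$, Algorithm~\ref{alg} can be run with $d_1=d/2$, $P=1$ and $\|\mb z_i^\tau(k)\|^2\le p$ after the start-up. The conclusions of Theorem~\ref{thm:mean}(i), Theorem~\ref{thm:mse} and Corollary~\ref{cor:free} remain valid.

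Conversely, let $\mb W_w=\mb0$, $\dl>0$ and $\mb x_0\sim\mathcal N(\mb0,\mb I)$. Suppose that the mean power of every node is finite in each slot and at most $p$ in all but finitely many. Then $\MSE(k)=O(d^{2k})$ requires
\[
T\ge\frac{2\log(\dl/d)}{N_r\log(1+\rho Mp)}.
\]
\end{corollary}
\begin{proof}
Both corollaries are proved in~\ref{app:cor}.
\end{proof}

\section{Numerical Illustration}
We evaluate the results on the benchmark of \citet{yu}. No simulations are reported. The benchmark is globally observable and has $M=8$, $N=20$, $N_r=64$, $\rho=10$, $\mb X_p=\mb I$, $T=3$ and $d=0.7$. Its slowest eigenvalue is $0.98$. Node~3 has two neighbors and no measurement.

Thus $\dl=0.98$ and $I_3=61440$. The last term of~\eqref{eq:barrier} is $0.98^{2k}/(1+184320k)$, which exceeds $0.7^{2k}$ for $k\ge23$. No linear estimator attains a factor $d\le0.98$ on this network.

Algorithm~\ref{alg} attains every $d\in(0,1)$, even with $N_r=T=1$. For $T\ge14$, its platform can be made arbitrarily close to the centralized one-step value. For $T=3$, it corresponds to prediction horizons from $5$ to $9$. We do not claim that this is below the platform that \citet{yu} report for $T=3$.

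\section{Conclusion}
At every finite SNR and array size, the root-MSE factors $d\in(0,1)$ attainable with a shared seed are exactly those with $d>\dg$. Linear estimators attain exactly those with $d>\dl$. The coded estimator needs neither plant stability nor CSI, and one communication cycle per sample suffices at a large enough power. We have not settled whether the seed can be removed from Theorem~\ref{thm:mse}, or whether the decoder can have bounded complexity.

\appendix

\section{Proof of Lemma~\ref{lem:link}}\label{app:link}
Fix a rooted spanning tree. In order of decreasing depth, each non-root node sends its parent the words it knows. The full list is then sent down each edge. This takes $2M-2$ transmissions of at most $ML$ bits. It suffices that each fail with probability at most $K^{-57}/(2M)$.

(i) To send $a\in\{0,\ldots,2^{ML}-1\}$, use $\sigma=\Theta^a$ in one slot. The receiver rounds the base-$\Theta$ logarithm of the magnitude of its sample and replaces an out-of-range value by zero. An error requires $|\log_\Theta|\xi||\ge1/2$ for a standard normal $\xi$. The probability of this tends to zero as $\Theta\to\infty$, uniformly in $a$.

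(ii) Use amplitude $0$ or $\sqrt p$, and record whether the sample exceeds one in magnitude. The two output laws differ, so this is a discrete memoryless channel of positive capacity. For such a channel there are $R,E>0$ such that, for every large length $n'$, some code has at least $e^{Rn'}$ words and maximal error probability at most $e^{-En'}$ \citep[Section~5.6]{gallager}. Hence $n'=O(L+\log K)$ suffices.

(iii) Relay each $g_j(0)$ over the $M-1$ tree edges directed away from $j$. To send $a\ge0$, use $\sigma=K^a$ in $120$ slots. The mean square of the samples is $K^{2a}\chi$. Conditionally on the plant, the seed and all earlier slots, $120\chi$ is chi-squared with $120$ degrees of freedom. So the variables $\chi$ of the different hops are independent of each other, the plant and the seed.

The receiver outputs $\max\{0,\operatorname{round}(a+\frac12\log_K\chi)\}$. Since $|\operatorname{round}(y)|\le2|y|$, its error is at most $|\log_K\chi|$. Let $Z$ be the sum of $|\log_K\chi|$ over all hops. Then $K^Z=\prod\max\{\chi,1/\chi\}$, which has a finite moment of order $56$ because $56<120/2$. The power used for source $j$ is at most
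\[
\rho^{-1}K^{2g_j(0)+2Z}\le\rho^{-1}\max\{1,\|\mb Y_j(0)\|_\infty^2\}K^{2Z},
\]
whose mean is at most $C\sigma_0^2$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Condition on $\mb x_0$. Let $\Xi_\omega$ be the sum of
\[
|g(u)-\hat g(u)|+1\{\bs\zeta(u)\ne\mb0\}
\]
over the indices of the run with $t-\omega<u\le t$.

Consider a minimizer $s'$ with $\kappa+\delta=\omega\ge1$. Let $a$ count those of the last $\kappa$ indices $u$ at which the left side of~\eqref{eq:mismatch} vanishes. The costs of $s'$ and $s$ agree before these $\kappa$ indices. On them, $s$ costs $\Xi_\kappa$, while $s'$ costs at least $\delta+(\kappa-a)-\Xi_\kappa$ by the triangle inequality. Minimality gives $\omega\le a+2\Xi_\kappa\le a+2\Xi_\omega$. Hence
\begin{equation}\label{eq:two}
\Xi_\omega\ge\omega/4\qquad\text{or}\qquad a\ge\omega/2 .
\end{equation}

For the first event, a stationary residual satisfies
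\[
\gamma_K\triangleq\E K^{56Wg(u)}\le1+\E\big[\|\mb V(u)\|_\infty^{56W}1\{\|\mb V(u)\|_\infty\ge K\}\big],
\]
so $\gamma_K\to1$ as $K\to\infty$. Stationary residuals whose indices are congruent modulo $W$ are independent. H\"older's inequality over the $W$ residue classes gives
\[
\E\prod_{u\in\mathcal I}K^{56g(u)}\le\gamma_K^{|\mathcal I|/W}
\]
for any finite set $\mathcal I$ of stationary indices. Each exchanged word contributes an independent factor of at most $1+K^{-1}$ to $\E K^{56\Xi_\omega}$. In the actual run, $\hat g(0)$ and the $t_0$ unsent words contribute at most the factor $C_0$. Take $K$ so large that $\gamma_K^{1/W}(1+K^{-1})\le2$. Then $\E K^{56\Xi_\omega}\le C_02^\omega$, and Markov's inequality gives
\[
\mathbb P(\Xi_\omega\ge\omega/4)\le C_02^\omega K^{-14\omega}.
\]

For the second event, condition also on $\mb V$ and $\bs\nu$. They determine $s$ and are independent of the tables. Let a fixed candidate first differ from $s$ at $v$. For each $u\ge v$, the left side of~\eqref{eq:mismatch} contains the uniform entry $G_{u,v}(s'(v))$, which appears nowhere else. These $\kappa$ sums are therefore independent and uniform, and $\mathbb P(a\ge\omega/2)\le2^\omega2^{-L\omega/2}$. The number of candidates with $\kappa+\delta=\omega$ is at most
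\[
\sum_{\kappa=1}^\omega2^\kappa\binom{\omega-1}{\kappa-1}|\mathcal Q|^\kappa\le(4|\mathcal Q|)^\omega .
\]
By~\eqref{eq:L}, the probability that one of them has $a\ge\omega/2$ is at most $K^{-14\omega}$.

The two events in~\eqref{eq:two} thus have total probability at most $C_03^\omega K^{-14\omega}\le C_0K^{-13\omega}$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:couple}}\label{app:couple}
\subsection{Size and Mean of the Error}
Unrolling~\eqref{eq:scale} gives $m(t)=\max_{u\le t}\{g(u)-t+u\}$. Hence $m(t-a)\le m(t)+a$, and every candidate has $m'(u)\le m(u)+\delta$. Only the last $\kappa$ terms of~\eqref{eq:diff} can be nonzero. Using $\|\mb q'(u)-\mb U(u)\|_\infty\le3K^2$ and $\|\mb B\|_\infty\le K/2$, we bound the maximum norm of~\eqref{eq:diff} by
\[
\sum_{a=0}^{\kappa-1}(K/2)^a\,6K^{m(t)+a+\delta+1}\le12K^{m(t)+\delta+2\kappa-1}.
\]
Since $K\ge12$, every run satisfies
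\begin{equation}\label{eq:size}
\|\mb D(t)\|_\infty\le K^{m(t)}\big(K^{-1}+K^{2\Omega(t)}1\{\Omega(t)\ge1\}\big).
\end{equation}

We also have $K^{m(t)}\le1+\sum_{u\le t}K^{u-t}\|\mb V(u)\|_\infty$. A reference run therefore has
\[
\|K^{m(t)}\|_{L^8}\le\beta\triangleq1+2\|\mb V(1)\|_{L^8},
\]
and $\beta$ does not depend on $K$. Lemma~\ref{lem:tail} gives $\E[K^{8\Omega}1\{\Omega\ge1\}]\le2K^{-5}\le K^{-4}$. By~\eqref{eq:size} and the Cauchy--Schwarz inequality, a reference run satisfies
\begin{equation}\label{eq:refsmall}
\|\mb D(t)\|_{L^2}\le2\beta\sqrt n/K .
\end{equation}

In a reference run, negate $\mb V$ and $\bs\nu$, replace each table entry $G_{u,v}(g,\mb q)$ by $G_{u,v}(g,-\mb q)$, and keep $\bs\zeta$. The law of the inputs does not change. The indices $g$ and $m$ are preserved, and by~\eqref{eq:qU} the vectors $\mb q$ and $\mb U$ almost surely change sign. By~\eqref{eq:mismatch}, the minimizers are mapped by $(g',\mb q')\mapsto(g',-\mb q')$. So $\mb D(t)$ changes sign, and its mean is zero.

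\subsection{Coalescence of Two Runs}
Take two runs with errors $\mb D^{(1)}$ and $\mb D^{(2)}$. Each is the actual run or a reference run started at some $t_1\le1$. Let $m_0$ be the larger of their scales at time $0$, and let $\bar\Omega$ be the larger of their values $\Omega(t)$. For $u\ge1$, each run has
\[
m(u)=\max\{m(0)-u,\,m^+(u)\},
\]
where $m^+(u)=\max_{1\le v\le u}\{g(v)-u+v\}\ge0$ is common to both. So the scales agree for $u\ge\max\{m_0,1\}$. Put $u_0=m_0+t_0+1$. By~\eqref{eq:qU}, the quantities $m(u-1)$, $s(u)$, $\mb U(u)$, $\bs\nu(u)$, $\bs\zeta(u)$ and $\hat g(u)$ agree for all $u\ge u_0$.

Suppose that $t\ge u_0+\bar\Omega$. Then every minimizer of either run is correct before $u_0$. Consider the candidates that are correct before $u_0$. By~\eqref{eq:mismatch}, $J_t(s')-J_t(s)$ is the same function of $(s'(u))_{u_0\le u\le t}$ in both runs, and so is~\eqref{eq:diff}. The minimizers of the two runs therefore have the same entries from $u_0$ on, and $\mb D^{(1)}(t)=\mb D^{(2)}(t)$.

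Otherwise $1\le K^{m_0+\bar\Omega+t_0-t}$. Combine this with~\eqref{eq:size} and $K^{m(t)}\le K^{m_0-t}+K^{m^+(t)}$. In both cases,
\[
\|\mb D^{(1)}(t)-\mb D^{(2)}(t)\|_\infty\le8K^{t_0-t}K^{m_0}K^{m^+(t)}K^{3\bar\Omega}.
\]
Conditionally on $\mb x_0$, we have $\|K^{m_0}\|_{L^8}\le C(1+\|\mb x_0\|)$ and $\|K^{m^+(t)}\|_{L^8}\le\beta$. Lemma~\ref{lem:tail} gives $\|K^{3\bar\Omega}\|_{L^4}\le C$. Apply H\"older's inequality conditionally, square, and average over $\mb x_0$. This gives
\begin{equation}\label{eq:tworuns}
\|\mb D^{(1)}(t)-\mb D^{(2)}(t)\|_{L^2}\le C\sigma_0K^{-t},
\end{equation}
uniformly in the starting times. The factor $\sigma_0$ is absent for two reference runs.

\subsection{The Stationary Limit}
Shift time in~\eqref{eq:tworuns}. Two reference runs started no later than $t_1$ differ at time $t$ by at most $CK^{t_1-t}$ in $L^2$. They therefore converge in $L^2$ as the starting time tends to $-\infty$. Call the limit $\mb D^\star(t)$.

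The construction commutes with time shifts, jointly for all pairs $i\ne j$, and does not involve $\mb x_0$. This gives the assertion on the joint law. The limit has zero mean, \eqref{eq:refsmall} gives~\eqref{eq:small}, and \eqref{eq:tworuns} gives~\eqref{eq:couple}. The reference run started at $1$ has zero mean and is independent of $\mathcal F_-$. It lies within $CK^{-t}$ of $\mb D^\star(t)$ in $L^2$, which gives~\eqref{eq:forget}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
(i) Take expectations in~\eqref{eq:split}, use~\eqref{eq:R}, and average over $\phi$. At the finitely many earlier times, the estimate is zero and $\E\|\mb x(k)\|^2\le C\sigma_0^2$.

(ii) Take $W=N$ and $\phi=0$. Suppose that node $j$ alone sends a vector $\mb z$. By~\eqref{eq:data} and~\eqref{eq:csi}, the statistic $\hat{\mb H}_i^\top\mb r_i/(N_r\sqrt\rho)$ at a neighbor $i$ has conditional mean $\mb z$, as observed by \citet{yu}. Its conditional second moment is at most $C(1+\|\mb z\|^2)$.

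In frame $t$, use the $2M-2$ tree transmissions of~\ref{app:link}. On the way up, node $j$ sends $\bs\Phi_j\mb Y_j(t)$ plus the statistics from its children. The root forms the same sum, and each node forwards the result on the way down. Conditionally on the plant, every node then holds an unbiased estimate of $\sum_j\bs\Phi_j\mb Y_j(t)$. It multiplies this by $\mb A^{\ell-1}$ to estimate $\mb x(k)$ at $k=k_t+\ell$, $P\le\ell\le2P-1$. By~\eqref{eq:pred},
\[
\E[\mb e_i(k)]=-\mb A^{\ell-1+N}\bs\Pi\mb A^{k_t-N+1}\E[\mb x_0]=-\mb A^k\bs\Pi\,\E[\mb x_0].
\]
If $\dg=0$, then $\mb A^N\bs\Pi=\mb0$. If $r(\mb A)<1$, the windows have bounded second moments. No received data pass between frames, so all signals and estimates have bounded second moments too.

(iii) Take a unit vector $\mb v$ with $\mb A\mb v=\lambda\mb v$, $\mb C\mb v=\mb0$ and $|\lambda|=\dg$. The initial states $\mb0$, $\operatorname{Re}\mb v$ and $\operatorname{Im}\mb v$ produce the same measurements, hence the same estimates. At each node, the last two mean errors differ from the first by $-\mb A^k\operatorname{Re}\mb v$ and $-\mb A^k\operatorname{Im}\mb v$. The squared norms of these vectors add up to $\dg^{2k}\ge d^{2k}$.\hfill$\blacksquare$

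\section{Proof of Theorem~\ref{thm:mse}}\label{app:mse}
Fix $\phi$ and $k=k_t+\ell$ as in~\eqref{eq:split}. We have
\[
\E[\bs\epsilon_\ell^\star(k_t)\mid\mathcal F_-]=\mb E_\ell\mb A^{k_t-W+1}\mb x^\star(0).
\]
With~\eqref{eq:forget}, this gives $\|\E[\mb e_i^\star(k)\mid\mathcal F_-]\|_{L^2}\le Cd_1^k$. Since $\mb R(k)$ is $\mathcal F_-$-measurable, \eqref{eq:R} yields $|\E[\mb e_i^\star(k)^\top\mb R(k)]|\le C\sigma_0d_1^{2k}$. Expanding the square of~\eqref{eq:split}, we obtain
\begin{align*}
\big|\E\|\mb e_i\|^2-\E\|\mb e_i^\star\|^2\big|
&\le2\big|\E[\mb e_i^{\star\top}\mb R]\big|+2\|\mb e_i^\star\|_{L^2}\|\mb R_i'\|_{L^2}\\
&\quad+\|\mb R+\mb R_i'\|_{L^2}^2\le C\sigma_0^2d_1^{2k}.
\end{align*}

The number $a_{i,\ell}=\E\|\mb e_i^\star(k)\|^2$ depends only on $i$ and $\ell$. For fixed large $k$, the horizon $\ell$ takes each value in $\{P,\ldots,2P-1\}$ once as $\phi$ varies. Averaging over $\phi$ proves the first bound in~\eqref{eq:main} with $\MSE_\star=P^{-1}\sum_{i,\ell}a_{i,\ell}$. The finitely many early times are absorbed into $C$. The power bound follows from Lemma~\ref{lem:link}.

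By~\eqref{eq:small}, $a_{i,\ell}\to\E\|\bs\epsilon_\ell^\star\|^2$ as $K\to\infty$ with $W$ fixed. Choosing $W$ by~\eqref{eq:window} and then $K$ proves~\eqref{eq:platform}.

For the converse, take $\mb v$ as in part~(iii) of~\ref{app:mean}, and let $\mb x$ be its real or imaginary part. The initial states $\mb0$ and $\pm\mb x$ give the same estimates, so
\[
\MSE(k;\mb x)+\MSE(k;-\mb x)=2\MSE(k;\mb0)+2M\|\mb A^k\mb x\|^2 .
\]
If the factor $d$ is attained, the common platform cancels and $\|\mb A^k\mb x\|^2=o(d^{2k})$. Adding the two cases gives $\dg^{2k}=o(d^{2k})$, so $d>\dg$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Given the seed, the channels and the pilot noises, linearity gives $\mb e(k)=\bs\Gamma\mb x_0+\mb e^0$. Here $\bs\Gamma$ is a real matrix, and $\mb e^0$ is a zero-mean linear function of the process and data noises. Hence $\MSE(k;\mb x)=\MSE(k;\mb0)+\E\|\bs\Gamma\mb x\|^2$. Since $\|\bs\Gamma\operatorname{Re}\mb v\|^2+\|\bs\Gamma\operatorname{Im}\mb v\|^2=\|\bs\Gamma\mb v\|^2$, it suffices to bound the $i$th block $\bs\psi$ of $\bs\Gamma\mb v$ from below.

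We have $\bs\psi=\mb f-\lambda^k\mb v$, where $\mb f$ is the estimate of node $i$ when $\mb x_0=\mb v$ and the process and data noises are zero. In this experiment $\mb y_i\equiv\mb0$. Fix the seed and all CSI estimates. Then $\mb f$ is a polynomial in the vector $\mb h$ of channel entries of the first $kT$ slots.

For $\theta>0$, replace $\mb H_{ij}$ by $\theta\mb H_{ij}$ and $\mb H_{ji}$ by $\theta^{-1}\mb H_{ji}$, for all $j\in\mathcal N_i$ and all slots. By induction over the slots, everything that node $i$ receives or sends is multiplied by $\theta$, and the data received or sent by the other nodes are unchanged. Thus $\mb f$ is multiplied by $\theta$. Let $\bs\Lambda$ be diagonal, with $1$ on the incoming entries, $-1$ on the outgoing entries and $0$ elsewhere. Differentiating at $\theta=1$ gives
\begin{equation}\label{eq:euler}
(\bs\Lambda\mb h\cdot\nabla)\bs\psi=\mb f=\bs\psi+\lambda^k\mb v .
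\end{equation}

Given the CSI estimates, $\mb h$ has a nondegenerate Gaussian density proportional to $e^{-\varphi(\mb h)}$. By~\eqref{eq:csi}, $\varphi$ is the sum over the slots of
\[
\frac12\sum_{a}\sum_{b\in\mathcal N_a}\|\mb H_{ab}\|_{\mathrm F}^2+\frac\rho2\sum_a\Big\|\Big(\hat{\mb H}_a-\sum_{b\in\mathcal N_a}\mb H_{ab}\Big)\mb X_p\Big\|_{\mathrm F}^2 .
\]
Let $S=\bs\Lambda\mb h\cdot\nabla\varphi$. The field $\bs\Lambda\mb h$ has divergence $\operatorname{tr}\bs\Lambda=0$, and $\bs\psi$ is a polynomial. Integration by parts shows that the left side of~\eqref{eq:euler} has the same conditional mean as $\bs\psi S$. So $\bs\psi(S-1)$ has conditional mean $\lambda^k\mb v$. Taking norms, averaging and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:cs}
|\lambda|^{2k}\le\E\|\bs\psi\|^2\;\E(S-1)^2 .
\end{equation}

Unconditionally, $S$ is a sum of $kT$ independent copies of
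\begin{align*}
\sum_{j\in\mathcal N_i}\Big[&\|\mb H_{ij}\|_{\mathrm F}^2-\|\mb H_{ji}\|_{\mathrm F}^2\\
&-\sqrt\rho\,\langle\mb N_{p,i},\mb H_{ij}\mb X_p\rangle+\sqrt\rho\,\langle\mb N_{p,j},\mb H_{ji}\mb X_p\rangle\Big],
\end{align*}
with the Frobenius inner product. This sum has zero mean, and its terms are uncorrelated. Each squared norm has variance $2N_rN$, and each inner product has variance $N_r\|\mb X_p\|_{\mathrm F}^2$. Hence $\E(S-1)^2=1+kTI_i$, and \eqref{eq:cs} proves~\eqref{eq:barrier}.

If $\dl>0$, choose $i$ and $\mb v$ with $|\lambda|=\dl$. Suppose that a linear estimator attains $d$. The common platform cancels in~\eqref{eq:barrier}, so $\dl^{2k}/(1+kTI_i)=O(d_2^{2k})$ for some $d_2<d$. Thus $\dl<d$. If $\dl>1$, the right side of~\eqref{eq:barrier} is unbounded.

Finally, let $d>\dl$. Each node has a gain $\mb K_i$ with $r(\mb A-\mb K_i\mb C_i)<d$. The error second moment of its local Luenberger observer obeys a Lyapunov recursion with this matrix. These observers attain $d$ without communication.\hfill$\blacksquare$

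\section{Proofs of Corollaries~\ref{cor:free} and~\ref{cor:power}}\label{app:cor}
For Corollary~\ref{cor:free}, let $\theta=d_1^P$. Encode $\theta^{-t}\mb Y_j(t)$ with $\mb B_j/\theta$ in place of $\mb B_j$, and multiply the decoded vector by $\theta^t$. The residual at $t=0$ is unchanged, and all later residuals vanish. Proposition~\ref{prop:couple} applies for $K\ge\max_j\{12,2\|\mb B_j\|_\infty/\theta\}$ and gives $\|\hat{\mb Y}_{ij}(t)-\mb Y_j(t)\|_{L^2}\le C\sigma_0\theta^t$. By~\eqref{eq:pred}, $\|\bs\epsilon_\ell(k)\|_{L^2}\le C\sigma_0d_1^k$. Substitution in~\eqref{eq:est} gives the MSE bound, and Lemma~\ref{lem:link} gives the power bound.

For Corollary~\ref{cor:power}, set $P=1$. Then $W$, $\bs\Phi_j$, $\mb B_j$ and the residuals can be chosen independently of $d$. With $d_1=d/2$, every requirement on $K$ is met by $K=K_0/d^2$, where $K_0$ does not depend on $d$. By~\eqref{eq:L}, $L=O(\log K)$. The exchange of Lemma~\ref{lem:link}(ii) thus takes $O(\log(1/d))$ slots and can replace that of part~(i). The analysis used only the failure probability of the exchange and the fact that it is the same in every frame.

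The converse follows the mutual-information argument of \citet{li}. Let node $i$ attain $\dl$. Write $\mb x_0=\mb x'+\mb x''$, where $\mb x'$ is the orthogonal projection onto its unobservable subspace. The two parts are independent, and $\mb x''$ determines $\mb y_i$. Let $\mathcal J_k$ be the mutual information between $\mb x'$ and the receptions of node $i$ before time $k$, given $\mb x''$ and the seed.

The CSI estimate of a slot is independent of $\mb x_0$ and the past. By the chain rule, each slot therefore adds at most $h(\mb r_i)-h(\bs\eta_i)$ to $\mathcal J_k$, where $h$ now denotes differential entropy. Each entry of $\mb r_i$ has variance $1+\rho\sum_{j\in\mathcal N_i}\E\|\mb z_j\|^2$. Hence
\[
\mathcal J_k\le\tfrac12kTN_r\log(1+\rho Mp)+O(1).
\]
In some unit direction, the Gaussian vector $\mb A^k\mb x'$ has variance at least $\dl^{2k}$. The Gaussian maximum-entropy bound then gives $\MSE(k)\ge\dl^{2k}e^{-2\mathcal J_k}$. Comparing exponents with $\MSE(k)=O(d^{2k})$ gives the bound on $T$.\hfill$\blacksquare$

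\end{document}
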